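# A Short Convergence Proof for Machine Learning and CPU Scheduling Co-Optimization, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doostmohammadian, Gabidullina and Rabiee state that a continuous-time algorithm with log-quantized messages solves a joint CPU scheduling and machine learning (ML) problem over a switching network. Their theorem is false as printed: two-node examples satisfy all its hypotheses and stay forever at non-optimal states. This paper gives a short, self-contained proof of a corrected theorem, which still covers non-convex local losses, arbitrary switching and quantization. Three one-line dissipation inequalities replace the eigenvalue perturbation analysis. With the standard tracker initialization, the algorithm reaches the optimum of the penalized problem under ideal communication. At a small quantization level $\rho$, the errors in the ML parameters and marginal CPU costs are $O(\rho)$. On a fixed network the proof covers the whole gain range $\alpha<|\lambda_2|/L$, where $L$ is a Lipschitz constant of the loss gradients, and this threshold is sharp. Counterexamples justify the changes to the statement.

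**Keywords:** distributed optimization, gradient tracking, resource scheduling, logarithmic quantization, switching networks

## 1. Introduction

Computing centers that train a common model must also divide a CPU budget among themselves. The algorithm of [1] treats both tasks at once, using a Laplacian-gradient flow for scheduling and gradient tracking for learning. Its main result [1, Theorem 1] claims convergence to the optimum from a feasible allocation, a random model and a zero tracker, for sufficiently small gains
$$0<\alpha<\frac{|\lambda_2|}{L(1+\rho/2)}. \tag{1}$$
Here $|\lambda_2|$ is the algebraic connectivity, $L$ bounds the local Hessians from above, and $\rho$ is the quantization level. The question addressed here is *how much of this claim is true, and how simply it can be proved*.

The closest earlier works are the following. The arguments in [1, 2] perturb a multiple eigenvalue, study a characteristic determinant, and then apply a Lyapunov function. Nedić, Olshevsky and Shi [3] analyse discrete-time gradient tracking through a cycle of small-gain estimates, and Alghunaim [4] gives a one-step Lyapunov analysis. Both allow time-varying graphs and assume convex local losses. Carnevale et al. [5] prove exponential and input-to-state stability of the continuous-time flow, for strongly convex local losses on a fixed graph. For scheduling, nonsmooth Laplacian-gradient flows are studied in [6]. Doostmohammadian and Pequito [7] treat a discrete-time allocation scheme on a fixed graph, and already observe that log-quantized equilibria and smooth penalties are inexact. We borrow the cycle idea from [3], the variable $s$ below from [5], and the treatment of quantization as a disturbance from [5, 7]. A Lagrangian plus quadratic terms is a known potential for non-convex primal-dual methods [8].

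The main contribution is a choice of three storage functions whose derivatives cancel in a cycle (Lemma 4). A weighted sum of them is a Lyapunov function for all topologies at once, and the gain bound is read off from the weights. No spectral analysis of the system matrix is needed. We do not prove the printed statement, because it is false. Theorem 1 departs from it as follows.

| Statement in [1] | Theorem 1 | Reason |
|---|---|---|
| $z(0)=0$ | $\sum_i z_i(0)=\sum_i\nabla g_i(y_i(0))$ | Example 1 |
| exact for $\rho>0$ | exact for $\rho=0$, error $O(\rho)$ for small $\rho$ | Examples 2, 3 |
| box-constrained optimum | penalized optimum, as in the proof in [1] | Example 4 |
| $\nabla^2g_i\preceq LI$ | $-LI\preceq\nabla^2g_i\preceq LI$ | Example 5 |
| gain range (1) | all of it on fixed graphs, an explicit smaller range under switching | Example 6 |

Corollary 1 restores exact convergence for every $\rho$ by quantizing differences instead of states.

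*Paper Organization:* Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the whole proof. Section 5 gives the counterexamples, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm or its operator norm, and ";" stacks columns. For $d=[d_1;\dots;d_n]$, the vector $\bar d$ is obtained by replacing every block by the average block, and $\tilde d=\Pi d=d-\bar d$. We write $P\lesssim Q$ if $P\le CQ$ for a constant $C$, and $P\asymp Q$ if also $Q\lesssim P$.

## 2. Problem Formulation

### 2.1. CPU Scheduling Model and ML Objective

Each of $n\ge2$ nodes holds a CPU share $x_i\in\mathbb R$ with cost $f_i$, and a parameter $y_i\in\mathbb R^m$ with loss $g_i$. As in [1], a box constraint on $x_i$ enters through a convex $C^1$ penalty $f_i^\Xi$, such as a multiple of the squared distance to the box. Put
$$F_i=f_i+f_i^\Xi,\qquad F(x)=\sum_iF_i(x_i),\qquad G(y)=\sum_ig_i(y_i).$$
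The problem is
$$\min_{x,y}\ F(x)+G(y)\quad\text{s.t.}\quad \sum_ix_i=b,\quad y_1=\dots=y_n. \tag{2}$$

**Assumption 1.** Each $f_i$ is strictly convex and $C^1$. Each $g_i$ is $C^2$, possibly non-convex, with $\|\nabla^2g_i\|\le L$. The function $g=\sum_ig_i$ on $\mathbb R^m$ has a positive definite Hessian everywhere. Problem (2) has a solution $(x^*,y^*)$.

The solution is unique. It satisfies $\overline{\nabla G(y^*)}=0$ and $F_i'(x_i^*)=\nu$ for a common multiplier $\nu$.

**Remark 1.** The conditions in [1] are $\sum_i\nabla^2g_i(y_i)\succ0$ and $\nabla^2g_i\preceq LI$, with the existence of an optimum left implicit. They imply $\nabla^2g_i\succ-(n-1)LI$. Every loss allowed in [1] is therefore covered here, with $(n-1)L$ in place of $L$ at worst, and with the same $L$ for convex losses. Strong convexity is not assumed.

### 2.2. Algebraic Graph Theory

Let $A=A(t)$ be the positive semidefinite Laplacian, given by $(Ad)_i=\sum_jw_{ij}(t)(d_i-d_j)$ for scalar or vector blocks.

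**Assumption 2.** The weights $w_{ij}(t)=w_{ji}(t)\ge0$ are measurable, and $\lambda\Pi\preceq A(t)\preceq\Lambda\Pi$ for constants $0<\lambda\le\Lambda$.

This holds under arbitrary switching among finitely many connected undirected weighted graphs, with $\lambda$ their least algebraic connectivity. Define
$$(K,\kappa)=\begin{cases}(A,\ 1)&\text{if the network is fixed},\\ (\Lambda\Pi,\ \Lambda/\lambda)&\text{otherwise}.\end{cases}$$
In both cases $K$ is constant and $\lambda\Pi\preceq K\preceq\Lambda\Pi$.

**Lemma 1.** *For every $d$, $\ 2\langle Kd,Ad\rangle\ge\|Ad\|^2+\|Kd\|^2/\kappa$.*

*Proof.* For a fixed network this is an equality. Otherwise, diagonalize $A$. Each nonzero eigenvalue $a\in[\lambda,\Lambda]$ satisfies $2\Lambda a\ge a^2+\Lambda\lambda$. ∎

## 3. The Networked Algorithm

The dynamics of [1] are
$$\dot x=-A\,q(\nabla F(x)), \tag{3}$$
$$\dot y=-A\,q(y)-\alpha z,\qquad \dot z=-A\,q(z)+\tfrac{d}{dt}\nabla G(y), \tag{4}$$
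where $q$ acts entrywise. With $s=z-\nabla G(y)$, the last equation becomes $\dot s=-A\,q(z)$. We use $(y,s)$ as the state of (4).

### 3.1. Ideal Data-Exchange

For $\rho=0$, the map $q$ is the identity. Put
$$u=\alpha z,\qquad v=-Ay-u.$$
The ideal vector field is then $(\dot y,\dot s)=(v,-Az)$. We write $\mathcal D$ for the derivative along this field.

### 3.2. Log-Scale Quantized Data-Exchange

For $\rho>0$, let $q(0)=0$ and $q(a)=\operatorname{sgn}(a)\exp(\rho[\rho^{-1}\log|a|])$, where $[\cdot]$ rounds to the nearest integer. This map is non-decreasing and satisfies
$$e^{-\rho/2}\le q(a)/a\le e^{\rho/2}\quad(a\neq0),\qquad\text{so}\quad |q(a)-a|\le\rho|a|\ \text{ if }\rho\le1. \tag{5}$$

Since $q$ jumps, solutions are taken in the Krasovskii sense, as in [9]. They are locally absolutely continuous and satisfy the equations almost everywhere, with $q$ allowed any value between its one-sided limits at a jump. Monotonicity and (5) hold for these values too, and classical solutions are included.

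The resulting right-hand side is locally bounded, measurable in $t$ and upper semicontinuous in the state, with nonempty compact convex values. Hence solutions exist, and they continue as long as they stay bounded [10, §7]. The results below hold for every solution.

## 4. Analysis of Convergence, Feasibility and Optimality

We begin with two conserved quantities and the scheduling flow.

**Lemma 2 (all-time feasibility).** *The quantities $\sum_ix_i$ and $\bar s$ are constant.*

*Proof.* Both $\dot x$ and $\dot s$ lie in the range of $A$, whose elements have zero block sum. ∎

**Lemma 3 (scheduling optimality).** *If $\sum_ix_i(0)=b$, then for every $\rho\ge0$ the solution of (3) is bounded and*
$$\limsup_{t\to\infty}|F_i'(x_i(t))-\nu|\le(e^\rho-1)|\nu|\qquad(i=1,\dots,n). \tag{6}$$

*Proof.* Let $\xi=q(\nabla F(x))$ be the transmitted vector. By monotonicity,
$$\dot F=-\sum_{i<j}w_{ij}\big(F_i'(x_i)-F_j'(x_j)\big)(\xi_i-\xi_j)\le0.$$
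Feasibility gives $F(x)-F(x^*)=\sum_i\int_{x_i^*}^{x_i}(F_i'(a)-\nu)\,da$. Each term is nonnegative and tends to infinity with $|x_i|$. Hence $\|x(t)-x^*\|\le R$ for some $R>0$.

Now quantize the integrand:
$$U(x)=\sum_i\int_{x_i^*}^{x_i}\big(q(F_i'(a))-q(\nu)\big)\,da.$$
Each term is convex and nonnegative. Since $F_i'$ is strictly increasing, $\eta=\xi-q(\nu)\mathbf 1$ is a subgradient of $U$ at $x$. Thus
$$U\le\langle\eta,x-x^*\rangle=\langle\tilde\eta,x-x^*\rangle\le R\|\tilde\eta\|.$$
The function $U(x(\cdot))$ is locally absolutely continuous, and $\tau\mapsto U(x(\tau))-\langle\eta(t),x(\tau)\rangle$ is minimal at $\tau=t$. So, almost everywhere,
$$\dot U=\langle\eta,\dot x\rangle=-\langle\eta,A\eta\rangle\le-\lambda U^2/R^2.$$
Therefore $U\to0$. At any limit point $\hat x$ we have $U(\hat x)=0$, so $q(F_i'(a))=q(\nu)$ for all $a$ strictly between $x_i^*$ and $\hat x_i$. By (5), this equality implies $|F_i'(a)-\nu|\le(e^\rho-1)|\nu|$. Continuity of $F_i'$ gives (6). ∎

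For the learning flow we work on the space $\bar s=0$ and define
$$V_1=\alpha\big(G(y)-G(y^*)+\langle s,\tilde y\rangle\big),\qquad V_2=\langle y,Ky\rangle,\qquad V_3=\|\tilde u\|^2/\lambda.$$
Up to normalization, $V_1$ is the Lagrangian of the consensus constraint with multiplier $s$. The gradients with respect to $(y,s)$ are
$$\nabla V_1=(u,\ \alpha\tilde y),\qquad\nabla V_2=(2Ky,\ 0),\qquad\nabla V_3=\tfrac{2\alpha}{\lambda}\big(\nabla^2G(y)\tilde u,\ \tilde u\big). \tag{7}$$
The next lemma is the core of the proof. It uses no convexity.

**Lemma 4 (dissipation).** *On the space $\bar s=0$,*
$$\begin{aligned}\mathcal DV_1&=\|Ay\|^2-\|v\|^2,\\ \mathcal DV_2&\le\kappa\|\tilde u\|^2-\|Ay\|^2,\\ \mathcal DV_3&\le(\alpha L/\lambda)^2\|v\|^2-\|\tilde u\|^2.\end{aligned}$$

*Proof.* Use $u=-(v+Ay)$ in the first line, Lemma 1 in the second, and $A\succeq\lambda\Pi$ in the third:
$$\begin{aligned}
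\mathcal DV_1&=\langle u,v\rangle-\langle Ay,u\rangle=-\langle v+Ay,\ v-Ay\rangle,\\
\mathcal DV_2&=-2\langle Ky,\ Ay+\tilde u\rangle\le-\|Ay\|^2-\|Ky\|^2/\kappa+2\|Ky\|\|\tilde u\|,\\
\mathcal DV_3&=\tfrac2\lambda\langle\tilde u,\ \alpha\nabla^2G(y)v-Au\rangle\le2(\alpha L/\lambda)\|v\|\|\tilde u\|-2\|\tilde u\|^2.
\end{aligned}$$
Expand the first line and complete the square in the other two. ∎

It remains to compare these functions with the error $r=\|y-y^*\|+\|z\|$.

**Lemma 5 (positivity).** *Let $\alpha L\le\lambda$ and $V=V_1+\beta_2V_2+\beta_3V_3$ with $\beta_2,\beta_3\ge1$. On each sublevel set of $V$ in the space $\bar s=0$,*
$$V\asymp r^2\lesssim\|Ay\|^2+\|v\|^2.$$
*If $g$ is strongly convex, this holds on the whole space $\bar s=0$.*

*Proof.* Let $\Delta=G(\bar y)-G(y^*)\ge0$. Taylor's formula for $G(\bar y)$ at the point $y$ gives
$$\big|V_1-\alpha\Delta-\langle\tilde u,\tilde y\rangle\big|\le\tfrac{\alpha L}2\|\tilde y\|^2\le\tfrac\lambda2\|\tilde y\|^2.$$
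Also $V_2\ge\lambda\|\tilde y\|^2$ and $|\langle\tilde u,\tilde y\rangle|\le\frac\lambda3\|\tilde y\|^2+\frac34V_3$. Hence
$$V\asymp\Delta+\|\tilde y\|^2+\|\tilde z\|^2.$$

A bound on $V$ therefore confines the average of the $y_i$ to a sublevel set of $g$. That set is convex and compact, because $g$ is convex with a unique minimizer. On it $\nabla^2g$ is uniformly positive definite, so
$$\Delta^{1/2}\asymp\|\bar y-y^*\|\asymp\big\|\overline{\nabla G(\bar y)}\big\|.$$
For strongly convex $g$ this holds everywhere. The last vector differs from $\bar z=\overline{\nabla G(y)}$ by at most $L\|\tilde y\|$. Thus $\|\bar y-y^*\|+\|\tilde y\|\asymp\|\bar z\|+\|\tilde y\|$, which gives $V^{1/2}\asymp r\asymp\|\tilde y\|+\|z\|$. Finally, $\lambda\|\tilde y\|\le\|Ay\|$ and $\alpha\|z\|\le\|Ay\|+\|v\|$. ∎

**Theorem 1 (convergence).** *Let Assumptions 1 and 2 hold, and let*
$$\sum_ix_i(0)=b,\qquad\sum_iz_i(0)=\sum_i\nabla g_i(y_i(0)), \tag{8}$$
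$$0<\alpha<\bar\alpha:=\frac{\lambda}{L\sqrt\kappa}.$$

1. *For every $\rho\ge0$, the balance $\sum_ix_i(t)=b$ holds at all times, and (6) holds.*
2. *There are $\rho_0,c,C>0$ such that, for $0\le\rho\le\rho_0$ and $t\ge0$,*
$$\|y(t)-y^*\|+\|z(t)\|\le C\big(e^{-ct}r(0)+\rho\|y^*\|\big). \tag{9}$$

*In particular, $(x,y,z)\to(x^*,y^*,0)$ when $\rho=0$. The constants do not depend on $\rho$ or on the switching signal. If $g$ is strongly convex, they do not depend on the initial state either.*

*Proof.* Part 1 is Lemmas 2 and 3. For $\rho=0$ it gives $x\to x^*$, because each $F_i'$ is strictly increasing.

For part 2, (8) and Lemma 2 give $\bar s=0$ at all times. Let $\theta=\bar\alpha/\alpha>1$ and
$$V=V_1+\theta V_2+\theta\kappa V_3.$$
Add the three lines of Lemma 4 with these weights. The terms in $\tilde u$ cancel, and $\kappa(\alpha L/\lambda)^2=\theta^{-2}$, so
$$\mathcal DV\le-(\theta-1)\|Ay\|^2-(1-\theta^{-1})\|v\|^2.$$

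Let $\rho\le1$. By (5), quantization changes the vector field by at most $\Lambda\rho(r+\|y^*\|)$. By (7), $\|\nabla V\|\lesssim r$. On $\Omega=\{V\le V(0)+1\}$, Lemma 5 therefore gives positive constants $c_1,\dots,c_4$ with
$$\dot V\le-c_1r^2+c_2\rho\,r\,(r+\|y^*\|)\le-c_3\big(V-c_4\rho^2\|y^*\|^2\big).$$
The second inequality holds for $\rho\le c_1/(4c_2)$, by Young's inequality and $V\asymp r^2$. While the solution is in $\Omega$, it follows that
$$V(t)\le e^{-c_3t}V(0)+c_4\rho^2\|y^*\|^2.$$
Choose $\rho_0$ so small that also $c_4\rho_0^2\|y^*\|^2<1$. Then the solution never leaves the bounded set $\Omega$, and $V\asymp r^2$ gives (9). For strongly convex $g$, take $\Omega$ to be the whole space $\bar s=0$. ∎

**Remark 2.** Each node can meet the second condition in (8) locally, by setting $z_i(0)=\nabla g_i(y_i(0))$ as in [3, 5]. On a fixed network $\bar\alpha=|\lambda_2|/L$, so the whole range (1) is covered.

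Exactness at a fixed quantization level returns if the quantizer acts on differences, a model used for consensus in [11]. This changes the algorithm, since the differences must be available on each link.

**Corollary 1 (exact convergence).** *In (3)–(4), replace each link term $q(d_i)-q(d_j)$ by $q(d_i-d_j)$, with the two ends of a link using opposite values. Let Assumptions 1 and 2 and condition (8) hold. Then $(x,y,z)\to(x^*,y^*,0)$ for every $\rho\ge0$ and every $0<\alpha<e^{-3\rho/2}\lambda^2/(2\Lambda L)$.*

*Proof.* By (5), the quantizer now multiplies each link weight, coordinate by coordinate, by a symmetric factor in $[e^{-\rho/2},e^{\rho/2}]$. So $x,y,z$ follow the ideal equations with three Laplacians $A_0,A_1,A_2$. Replace $\lambda,\Lambda$ by their common bounds $e^{-\rho/2}\lambda,\ e^{\rho/2}\Lambda$, and take $K=\Lambda\Pi$ and $\kappa=\Lambda/\lambda$. The gain condition becomes $2\kappa\alpha L<\lambda$.

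Lemma 3 with $\rho=0$ gives $x\to x^*$. Lemmas 4 and 5 hold with $A_1y$ in place of $Ay$, except that $\dot V_1$ gains the term
$$\langle\tilde u,(A_1-A_2)y\rangle\le\Lambda\|\tilde u\|\|\tilde y\|\le\kappa\big(\|\tilde u\|^2+\|A_1y\|^2\big).$$
Take $V=V_1+(\kappa+2)V_2+\kappa(\kappa+3)V_3$. Since $\kappa+3\le4\kappa$,
$$\dot V\le-\|A_1y\|^2-\big(1-(2\kappa\alpha L/\lambda)^2\big)\|v\|^2.$$
By Lemma 5, $V$ and $r$ decay exponentially. ∎

## 5. Academic Examples

All examples have $m=1$, and their costs satisfy Assumption 1 of [1]. None is used in Section 4.

### 5.1. Non-Optimal Limits

Take two nodes joined by one link, and any $\alpha>0$. Unless stated otherwise, let $f_i(a)=a^2/2$, $g_i(a)=(a-1)^2/2$ and $b=2$, with boxes $[0,2]$ and the squared-distance penalty. Then $x^*=y^*=[1;1]$.

**Example 1 (zero tracker).** The state $y=[2;2]$, $z=0$ is an equilibrium of (4) for every $\rho\ge0$. This refutes [1, Theorem 1]. In general, convergence to $(y^*,0)$ forces the conserved quantity $\bar s$ to vanish, so the second condition in (8) is necessary. The tracking identity in [1] omits this constant of integration.

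**Example 2 (quantization).** Let $\rho>0$ and $0<\delta<1-e^{-\rho/2}$, so that $q=1$ near both $1+\delta$ and $1-\delta$. Then
$$x=y=[1+\delta;\,1-\delta],\qquad z=0$$
is an equilibrium. It satisfies both (8) and the initialization of [1], yet neither $x$ nor $y$ is optimal. The order $\rho$ in (6) and (9) therefore cannot be improved.

**Example 3 (coarse quantization).** Given $\rho>0$, choose $e^{-\rho/2}<\beta<1$ and let $g_1(a)=a^2/2$, $g_2(a)=-\beta a^2/2$. Then $y^*=0$. For every integer $k$, the state $y=e^{k\rho}[\beta;1]$, $z=0$ is an equilibrium of (4) with $\bar s=0$. These equilibria are arbitrarily far from $y^*$. So (9) requires a bound on $\rho$ that depends on the losses.

**Example 4 (penalty).** Change $f_1$ to $(a-2)^2/2$ and the boxes to $[0,3/2]$. The box-constrained optimum is $[3/2;1/2]$, where $\nabla F=[-1/2;1/2]$. Near this point $\dot x_1$ is bounded below by a positive constant, so no solution converges to it.

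### 5.2. Limits on the Gain

Here $\rho=0$ (the linear case of [1]), $g_i(a)=h_ia^2/2$ and $H=\operatorname{diag}(h_i)$. Eliminating $z$ from (4) gives
$$\big(\tfrac d{dt}+A\big)^2y+\alpha H\dot y=0. \tag{10}$$
Complex solutions give real ones by taking real and imaginary parts.

**Example 5 (fixed network).** Let $A=\Pi$, so $\lambda=1$, and let $h=[1;\dots;1;\,1-n+\varepsilon]$. A mode $y=e^{pt}Y$ exists when $(pI+\Pi)^2+\alpha pH$ is singular.

For $\varepsilon=0$ we have $H\mathbf 1=h$ and $Hh=(n-1)\mathbf 1-(n-2)h$. The determinant on $\operatorname{span}\{\mathbf 1,h\}$ is therefore
$$p^2\big[(p+1)^2-\alpha(n-2)p-\alpha^2(n-1)\big].$$
It has a positive root whenever $\alpha>(n-1)^{-1/2}$. By continuity of roots, a growing mode persists for small $\varepsilon>0$, and then $\sum_ih_i>0$. This mode has $\bar s=0$, since $\bar s$ is both constant and proportional to $e^{pt}$.

For $n=2$ we have $\|H\|=1$, so the threshold $\lambda/L$ is sharp. For $n\ge3$ we have $H\preceq I$ and divergence at gains below $1$, so a one-sided Hessian bound does not suffice in (1).

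**Example 6 (switching network).** Fix a large $k$, and choose $N\ge3$ with $(k^2+1)\cos(\pi/N)\ge k^2$. Let $\zeta=e^{2\pi\mathrm i/N}$. Use $n=2N$ nodes $(j,\pm)$, $j\in\mathbb Z_N$, with $h_{j,+}=50$, $h_{j,-}=1$ and $\alpha=1/k$.

Give every pair of nodes the weight $1/n$. Between $(j,+)$ and $(j+l,-)$ add a weight $\omega_l(t)\ge0$, where
$$\sum_l\omega_l(t)=k^2+1,\qquad\sum_l\omega_l(t)\zeta^l=k^2e^{2\mathrm ikt}.$$
The polygon with vertices $(k^2+1)\zeta^l$ contains the circle of radius $k^2$, so barycentric coordinates in a triangulation give continuous periodic weights of this kind. Assumptions 1 and 2 hold with $L=50$, $\lambda=1$ and $\Lambda=2k^2+3$.

Consider $y_{j,\pm}=\zeta^je^{(p\pm\mathrm ik)t}Y_\pm$. On such functions, $\frac d{dt}+A$ multiplies $Y=[Y_+;Y_-]$ by
$$M=\begin{pmatrix}p+k^2+2+\mathrm ik&-k^2\\-k^2&p+k^2+2-\mathrm ik\end{pmatrix}.$$
They have $\bar s=0$, because $\sum_j\zeta^j=0$. Equation (10) becomes $(M^2+E)Y=0$, with $E=k^{-1}\operatorname{diag}\big(50(p+\mathrm ik),\ p-\mathrm ik\big)$.

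We have $\det M=k^2(2p+5)+(p+2)^2$. As $k\to\infty$, both diagonal entries of $M^2$ are $2k^4+O(k^3)$, and $E\to\operatorname{diag}(50\mathrm i,-\mathrm i)$. Hence, locally uniformly in $p$,
$$k^{-4}\det(M^2+E)\to(2p+5)^2+98\mathrm i.$$
The limit vanishes at $p=1-\frac72\mathrm i$. By Hurwitz's theorem, an exponentially growing solution exists for all large $k$.

The period map on $\bar s=0$ thus has spectral radius above $1$. This persists when the weights are sampled and held on a fine periodic grid, which gives switching among finitely many connected graphs.

Here $\alpha L/\lambda=50/k\to0$. So no fixed multiple of $\lambda/L$ is a valid gain bound under switching, even for strongly convex losses. Moreover, $\alpha/\bar\alpha\to50\sqrt2<71$, so the factor $\kappa^{-1/2}$ in Theorem 1 has the right order.

## 6. Conclusions

### 6.1. Concluding Remarks

The convergence theorem of [1] fails as printed. Its corrected form follows from a convex potential for scheduling and three dissipation inequalities for learning. The resulting gain threshold is sharp on fixed networks and sharp in order under switching. The quantization error of order $\rho$ is unavoidable when states are quantized, and it disappears when differences are quantized.

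### 6.2. Future Directions

We have not optimized $\rho_0$. We have also not determined whether it must depend on the initial state when $g$ is not strongly convex. Directed networks would need a further idea, since Lemma 4 uses the symmetry of $A$.
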